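# Gate-and-Route Control for LLM Inference: A Short Optimality Proof for Buffer-Free Plans under a Dispersion Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large language model (LLM) clusters serve each request in a prefill phase and a decode phase, which compete for the same GPUs. Lin, Han, Ding and Zhang (2026) model such a cluster as a Markovian network with impatient requests. They build a gate-and-route policy from a linear program (LP) and state that it attains the LP revenue as the cluster grows. We give a short, self-contained proof under two additional hypotheses. The first is that the chosen LP solution has an empty decode buffer. The original proof also uses this, and we show that the statement is false without it. The second is an explicit dispersion condition. It holds if the admitted classes share one patience rate, have at most two decode lengths, or have decode lengths within a factor of four. We have not removed this condition, so our result falls short of the theorem at full strength. Where it applies, our proof also closes a gap in the original Lyapunov argument. For the randomized router of the same paper, only the first hypothesis is needed.

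**Key words:** many-server queues, abandonment, fluid limits, LLM inference

## 1. Introduction

An LLM request first has its prompt processed (*prefill*) and then has its output generated (*decode*). A GPU that runs a prefill slows every decode in its batch. Admitting work therefore creates decode demand and changes decode capacity at the same time.

**The optimality theorem.** Lin et al. (2026) plan this trade-off with a steady-state LP. Their policy reserves a fixed group of GPUs for prefill and admits the waiting class that is lowest relative to its planned occupancy. It serves decodes first-come-first-served (FCFS), preferring decode-only GPUs. Their main result, Theorem 2 of that paper, states that long-run revenue per GPU converges to the LP value.

**Two difficulties.** The first concerns the gate, which admits a class above its target when no class below target is waiting. The original proof takes every above-target occupancy to be decreasing, and it is written out only for plans with positive prefill backlogs.

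The second is more serious. The original proof shows that the decode workload decreases while the decode buffer is nonempty, and then treats the workload as decreasing at all times. But the workload can increase while the buffer is empty, as it does from an empty start. The argument does not exclude cycles in which one period regains what the previous period lost.

This paper asks: ***How little is needed to prove that the gate reaches its targets and that the decode stage loses no revenue?***

**Our approach.** We take a single fluid limit around a time that tends to infinity with the cluster size. The limit is defined on the whole real line, so there is no transient to estimate. One differential inequality shows that the prefill occupancies equal their targets identically. One identity then bounds the throughput of a full decode pool from below.

**Our contributions.**

1. *A short proof.* Theorem 1 gives asymptotic optimality for plans with an empty decode buffer that satisfy the dispersion condition (C). Cluster size and horizon may grow in any order. The proof uses no result of Lin et al., no LP duality, and no case distinction on the planned backlogs.
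2. *A necessary correction.* Proposition 2 shows that the theorem fails for some optimal plans with a nonempty decode buffer.
3. *Randomized routing.* Theorem 2 treats the randomized router of Lin et al. for every optimal plan with an empty decode buffer, without (C).

We do not settle the original router when (C) fails. Because of the gap above, the original argument does not settle that case either.

### 1.1. Literature Review

The model, the LP and both routers are due to Lin et al. (2026). We know of no other proof of their theorem. Their gate is related to the target-allocation policy of Long et al. (2020), and to the fluid-optimal scheduling of many-server queues with abandonment studied by Atar et al. (2010, 2011).

Our decode argument builds on work on the long-time behavior of a single FCFS pool. Brown (1980) proved that a decreasing failure rate gives a concave renewal function. Long and Zhang (2014) and Atar et al. (2021) used such concavity to study convergence of fluid models with abandonment. We use the same idea for two pools with class-dependent patience, and prove the special case of Brown's theorem that we need. Describing an FCFS buffer through all jobs whose patience has not expired is the potential-queue device of Kang and Ramanan (2010).

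The Lyapunov function in Theorem 2 is a fluid version of the positive-part workload used by Gamarnik and Stolyar (2012) and Arapostathis et al. (2018). Passing to trajectories on the whole line is a standard device from dynamical systems.

### 1.2. Organization

Section 2 gives the model and Section 3 the planning problem. Section 4 states the main result, Section 5 treats randomized routing, and Section 6 concludes. All proofs are in the electronic companion that follows the references.

## 2. Problem Formulation

**Primitives.** There are $n$ GPUs and finitely many request classes $i$. Class $i$ has prompt length $P_i>0$, decode length $D_i>0$, and Poisson arrivals at rate $n\lambda_i$. A GPU runs either one prefill and at most $B-1$ decodes (*mixed* mode), or at most $B$ decodes (*solo* mode).

Service is non-preemptive and exponential. The prefill, mixed-decode and solo-decode rates are
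$$
\mu_{p,i}=\frac{C}{P_i\tau},\qquad \mu_{m,i}=\frac{\gamma_m}{D_i},\qquad \mu_{s,i}=\frac{\gamma_s}{D_i},
$$
where $\gamma_m=1/\tau$, $\gamma_s=\gamma$, and $C,\tau,\gamma>0$. A class-$i$ job waiting for either phase abandons at rate $\theta_i$. As in the original theorem, $\theta_i>0$ for all $i$, and all clocks are independent.

**State and revenue.** Let $X_i^n(t)$ be the number of class-$i$ prefills in service, and $S_{d,i}^n(t)$ the number of class-$i$ decodes completed by time $t$. A completed request earns $w_i=c_pP_i+c_dD_i$, where $c_p,c_d\ge0$. The revenue per GPU and unit time is
$$
R^n(T)=\frac1{nT}\,\mathbb E\sum_i w_iS_{d,i}^n(T).
$$

**Assumption 1 (Initial state).** The initial queue lengths and occupancies, divided by $n$, converge in distribution to a deterministic vector.

## 3. Steady-State Planning

The planning LP has nonnegative variables $x_i,y_{m,i},y_{s,i}$ for occupancies and $q_{p,i},q_{d,i}$ for queues:
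$$
\begin{aligned}
R^\star=\max\ &\sum_i w_i(\mu_{m,i}y_{m,i}+\mu_{s,i}y_{s,i})\\
\text{s.t. }&\sum_i x_i\le1,\qquad \sum_i y_{m,i}\le(B-1)\sum_i x_i,\qquad \sum_i y_{s,i}\le B\Big(1-\sum_i x_i\Big),\\
&\lambda_i-\theta_iq_{p,i}=\mu_{p,i}x_i,\qquad \mu_{p,i}x_i-\theta_iq_{d,i}=\mu_{m,i}y_{m,i}+\mu_{s,i}y_{s,i}\quad\forall i .
\end{aligned}
$$
A *plan* is an optimal solution, written with stars. It is *buffer-free* if $q_{d,i}^\star=0$ for all $i$.

**Proposition 1 (Buffer-free plans).** *If $\gamma\tau\ge(B-1)/B$, some plan is buffer-free. If the inequality is strict and $c_p+c_d>0$, every plan is buffer-free.*

The first assertion is Proposition 1 of Lin et al. (2026). We keep their idea of moving backlog upstream and drop their Karush–Kuhn–Tucker analysis. The second assertion shows that, with a nonzero price, plans are automatically buffer-free when solo decoding is faster than mixed decoding.

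## 4. Gate-and-Route Control under Bundled Charging

### Static Planning

Fix a plan and put $x^\star=\sum_i x_i^\star$. A group of $M=\lceil nx^\star\rceil$ GPUs reserves one slot each for prefill. Their other $(B-1)M$ slots form decode pool $m$. The $B(n-M)$ slots of the remaining GPUs form decode pool $s$. The partition is in force from time zero, and the limiting pool sizes per GPU are
$$
N_m=(B-1)x^\star,\qquad N_s=B(1-x^\star).
$$
A decode in pool $m$ runs at the solo rate while its GPU has no prefill. The proofs are the same if it keeps the mixed rate.

### Dynamic Control

**Prefill gate.** An idle prefill slot takes a job from the waiting class with the smallest index $(X_i^n-nx_i^\star)/x_i^\star$. We read the index as $+\infty$ when $x_i^\star=0$. Ties are broken by any rule based on the prefill state.

**Decode router.** A job that finishes prefill takes a free slot in pool $s$ if there is one, and otherwise a free slot in pool $m$. If both pools are full, it joins a single FCFS buffer. A slot that becomes free takes the job at the head of this buffer.

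### Asymptotic Optimality

Call class $i$ *admitted* if $x_i^\star>0$. Define
$$
\alpha_i=\mu_{p,i}x_i^\star,\qquad \alpha=\sum_i\alpha_i,\qquad p_i=\frac{\alpha_i}{\alpha},\qquad \bar D=\sum_i p_iD_i,\qquad G=\sum_i\frac{p_i}{D_i}-\frac1{\bar D}.
$$
The Jensen gap $G\ge0$ measures the dispersion of decode lengths. Let $\theta_{\min}$, $D_{\min}$ and $D_{\max}$ denote extremes over the admitted classes. The dispersion condition is
$$
\Big(1-\frac{\theta_{\min}}{\theta_i}\Big)\,G\,D_i<1\quad\text{for every admitted } i \text{ with } D_i<D_{\max}. \tag{C}
$$
It is vacuous if no class is admitted.

**Theorem 1 (Asymptotic optimality).** *Let Assumption 1 hold and let all $\theta_i>0$. Under the gate-and-route policy built from a buffer-free plan that satisfies (C),*
$$
\lim_{n,T\to\infty}R^n(T)=R^\star .
$$
*The limit is joint. In particular, $\liminf_{T\to\infty}\liminf_{n\to\infty}R^n(T)=R^\star$.*

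**Corollary 1.** *A buffer-free plan satisfies (C), so that Theorem 1 applies, in each of the following cases:*

- *(a) the admitted classes have a common patience rate;*
- *(b) they have at most two distinct decode lengths;*
- *(c) $D_{\max}\le4D_{\min}$;*
- *(d) the plan is a vertex of the LP and $q_{p,i}^\star>0$ for all $i$.*

Lin et al. use a common patience rate in both their online controller and their convergence experiment. Case (d) covers the vertex plans in the regime for which their proof is written out.

The original statement allows any plan, and in that form it is false.

**Proposition 2 (A counterexample).** *There is a two-class instance with a common patience rate and $\gamma\tau=(B-1)/B$, and a plan that is not buffer-free, for which the gate-and-route policy has $\limsup_{n,T\to\infty}R^n(T)\le5/2$ although $R^\star=3$.*

## 5. Extension: Randomized Routing

For planning with service-level constraints, Lin et al. (2026) introduce a second router, which we apply to a buffer-free plan of the LP above. It sends a class-$i$ job to pool $j\in\{m,s\}$ with probability $\mu_{j,i}y_{j,i}^\star/\alpha_i$, or to pool $s$ if $\alpha_i=0$. Each pool has its own buffer and leaves no slot idle while that buffer is nonempty. The partition and the gate are unchanged.

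**Theorem 2 (Randomized routing).** *Let Assumption 1 hold and let all $\theta_i>0$. For every buffer-free plan, the gate with the randomized router gives $\lim_{n,T\to\infty}R^n(T)=R^\star$.*

## 6. Conclusions

The gate reaches its targets because the total deficit of the classes below target always contracts. With a common patience rate, the decode stage of a buffer-free plan loses nothing because a full pool works at least at its long-run rate. Unequal patience rates distort the class mix that enters service, and condition (C) keeps this distortion from sustaining a queue. Whether (C) can be dropped for the original router remains open.

---

# Electronic Companion

Throughout, $K$ and $c$ denote positive deterministic constants. They depend only on the model, the plan and the limit in Assumption 1. Differential relations hold almost everywhere. We often use the fact that a nonnegative, locally Lipschitz function has derivative zero almost everywhere on its zero set.

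## EC.1. Proof of Proposition 1

Put $z_i=\mu_{m,i}y_{m,i}+\mu_{s,i}y_{s,i}$ and $|x|=\sum_i x_i$. A pair $(x,z)$ comes from a feasible point if and only if
$$
0\le z_i\le\mu_{p,i}x_i\le\lambda_i,\qquad |x|\le1,\qquad \sum_i D_iz_i\le\frac{B-1}{\tau}|x|+\gamma B(1-|x|).
$$
For sufficiency, split each token rate $D_iz_i$ between the two modes in proportion to the two capacity terms. The objective is $\sum_i w_iz_i$, and $q_{d,i}=0$ means $z_i=\mu_{p,i}x_i$.

If $\gamma\tau\ge(B-1)/B$, the capacity is nonincreasing in $|x|$, so we may lower each $x_i$ to $z_i/\mu_{p,i}$. If the inequality is strict and $z_i<\mu_{p,i}x_i$, lowering $x_i$ slightly makes room to raise $z_i$. When $w_i>0$, this contradicts optimality. ∎

## EC.2. Proof of Theorem 1

### Fluid limits on the whole line

By Assumption 1, the initial population is at most $Kn$ with probability tending to one. The revenue intensity per GPU is bounded, so conditioning on this event changes $R^n(T)$ by $o(1)$, uniformly in $T$. We therefore assume that the event holds. Jobs enter each phase at total rate at most $Kn$, and each job leaves its phase at rate at least $c$. Hence the expected population is at most $Kn$ at all times.

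Take any sequence of systems and times with $n\to\infty$ and $t_n\to\infty$. Move the time origin to $t_n$, measure cumulative counts from there, and divide all counts by $n$.

On a bounded window, the population is at most its value at the left end plus the arrivals. The supremum of the scaled event intensity over the window is therefore bounded in mean. Each scaled event count differs from its compensator by a martingale of variance $O(1/n)$, which vanishes by Doob's inequality. Each event changes each scaled coordinate by at most $1/n$.

It follows that a subsequence converges in distribution, uniformly on bounded windows, to locally Lipschitz paths on $\mathbb R$. We call these paths a *fluid limit*. By Skorokhod's representation theorem, we may treat the convergence as almost sure.

### Prefill convergence

Let $x_i$, $q_{p,i}$ and $u_i$ be the limiting prefill occupancy, prefill queue and cumulative prefill admissions. Flow balance gives
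$$
\dot q_{p,i}=\lambda_i-\theta_iq_{p,i}-\dot u_i,\qquad \dot x_i=\dot u_i-\mu_{p,i}x_i,\qquad \sum_i x_i\le x^\star .
$$

**Lemma EC.1.** *For any plan, every fluid limit has $x_i(t)=x_i^\star$ for all $i$ and all $t\in\mathbb R$.*

*Proof.* Let $\Delta=\sum_i(x_i^\star-x_i)^+$. We show that $\dot\Delta\le-c\Delta$.

Suppose some class has $x_i(t)<x_i^\star$ and $q_{p,i}(t)>0$. Near $t$ and for large $n$, this class is waiting and has a negative index. So all prefill slots are busy, and no class with $x_k(t)>x_k^\star$ starts a prefill. Thus $\Delta=\sum_k(x_k-x_k^\star)^+$ near $t$, and
$$
\dot\Delta=-\sum_{k:\,x_k>x_k^\star}\mu_{p,k}x_k\le-c\Delta .
$$

Otherwise every class below target has $q_{p,i}(t)=0$, and hence $\dot u_i=\lambda_i\ge\mu_{p,i}x_i^\star$. Then
$$
\dot\Delta\le-\sum_{i:\,x_i<x_i^\star}\mu_{p,i}(x_i^\star-x_i)\le-c\Delta .
$$

Consequently $\Delta(t)\le e^{-c\ell}\Delta(t-\ell)\le e^{-c\ell}$ for every $\ell>0$, so $\Delta\equiv0$. Since $\sum_i x_i\le x^\star$, the lemma follows. ∎

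### Decode convergence

By Lemma EC.1, class $i$ enters the decode phase at the constant rate $\alpha_i$, and only $o(n)$ GPUs in the prefill group lack a prefill. Let $q_i$ be the limiting class-$i$ decode buffer. Let $y_{j,i}$ and $a_{j,i}\ge0$ be the class-$i$ occupancy and admission rate in pool $j$. Put
$$
q=\sum_i q_i,\qquad a_i=a_{m,i}+a_{s,i},\qquad d_j=\sum_i\mu_{j,i}y_{j,i}.
$$
Then
$$
\dot q_i=\alpha_i-\theta_iq_i-a_i,\qquad \dot y_{j,i}=a_{j,i}-\mu_{j,i}y_{j,i},\qquad \sum_i y_{j,i}\le N_j. \tag{EC.1}
$$

The first equation gives $q_i(t)\le\alpha_i/\theta_i+e^{-\theta_i\ell}q_i(t-\ell)$, and Fatou's lemma gives $\mathbb E\,q_i(t-\ell)\le K$. Letting $\ell\to\infty$ shows that $q_i\le\alpha_i/\theta_i$.

A class with $\alpha_i=0$ therefore has $q_i=a_i=0$. It also has $y_{j,i}=0$, since a bounded solution of $\dot y=-\mu y$ on $\mathbb R$ is zero. We discard these classes. If none remain, then $q\equiv0$ and we may skip to the last step of the proof.

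When $q>0$ both pools are full. Hence
$$
\sum_i a_i=d_m+d_s\ \text{ on }\{q>0\},\qquad a_i=\alpha_i\ \text{ on }\{q=0\}. \tag{EC.2}
$$
In particular, all admission rates are bounded by $K$.

The next lemma records that the buffer is FCFS and that the router ignores classes. Write $\kappa_i=\theta_i/\theta_{\min}\ge1$.

**Lemma EC.2.** *For any plan and any fluid limit, there are functions $\zeta,\sigma_m,\sigma_s$ with values in $[0,1]$ and $\sigma_m+\sigma_s=1$ such that*
$$
\theta_iq_i=\alpha_i(1-\zeta^{\kappa_i}),\qquad a_{j,i}=\sigma_ja_i\qquad\text{for all } i,j.
$$

*Proof.* Start a patience clock for each job when it finishes prefill, whether or not it has to wait. Call the job *live* until the clock rings, and measure its age from the start of the clock. These clocks are independent of the prefill phase. Only $o(n)$ jobs of the initial buffer survive to a given window, so we may ignore them.

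Fix $t$. By Lemma EC.1 and the law of large numbers, the scaled number of live class-$i$ jobs of age at most $\ell$ converges in probability to
$$
f_i(\ell)=\alpha_i(1-e^{-\theta_i\ell})/\theta_i .
$$
The convergence is uniform in $\ell\in[0,\infty]$. Indeed, the counts are monotone in $\ell$, and the live jobs older than $\ell$ have scaled mean at most $Ke^{-\theta_i\ell}$.

A nonempty FCFS buffer consists exactly of the live jobs that are no older than its head. Hence $(q_i(t))_i$ lies on the compact curve $\{(f_i(\ell))_i:0\le\ell\le\infty\}$. This holds almost surely for all rational $t$, and then for all $t$ by continuity. Take $\zeta=e^{-\theta_{\min}\ell}$.

For the second claim, let $F_j^n$ be the cumulative time during which a job finishing prefill would enter pool $j$ at once. Let $H_i^n$ be the cumulative time during which class $i$ heads the buffer. These processes are 1-Lipschitz, so we may include their limits $F_j,H_i$ in the fluid limit.

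A class-$i$ job enters pool $j$ either on finishing prefill or on a completion in pool $j$. The scaled intensities of these two kinds of completion converge locally uniformly to $\alpha_i$ and $d_j$. Therefore
$$
a_{j,i}=\alpha_i\dot F_j+d_j\dot H_i=a_i\dot F_j+d_j\dot H_i .
$$
The second equality holds because $\dot F_j=0$ on $\{q>0\}$ and $a_i=\alpha_i$ on $\{q=0\}$. Summing over $j$ gives $(d_m+d_s)\dot H_i=a_i(1-\dot F_m-\dot F_s)$. So we may take
$$
\sigma_j=\dot F_j+(1-\dot F_m-\dot F_s)\frac{d_j}{d_m+d_s},
$$
reading $0/0$ as $1/2$. ∎

The next lemma is the main step. A full pool that has been fed in the proportions $p_i$ works at rate at least $\gamma_jN_j/\bar D$, however much it idled in the past. The lemma also bounds the effect of departures from those proportions. Put $\beta_i=0$ if $D_i=D_{\max}$, and $\beta_i=\max\{1,GD_i\}$ otherwise.

**Lemma EC.3.** *Fix a pool $j$. There are exponentially decaying functions $g_{j,i}\ge0$, depending only on the model and the plan, with $\int_0^\infty g_{j,i}\le\beta_i$ and the following property. Suppose $a_{j,i}=p_iv-r_i$ on $\mathbb R$ for some function $v$ and bounded functions $r_i\ge0$. Then, at every time $t$ when the pool is full,*
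$$
d_j(t)\ \ge\ \frac{\gamma_jN_j}{\bar D}-\sum_i\int_0^\infty g_{j,i}(\ell)\,r_i(t-\ell)\,d\ell .
$$

*Proof.* Write $\mu_i,y_i,g_i$ for $\mu_{j,i},y_{j,i},g_{j,i}$. Define functions on $[0,\infty)$ by
$$
h_i'=\mu_i(h-h_i),\qquad h_i(0)=\mu_i,\qquad h=\sum_i p_ih_i,\qquad g_i=(h_i-h)^+ .
$$
Here $h_i$ is the completion rate of a slot that starts with a class-$i$ job and is always refilled from the mix $p$.

In vector form, $(h_i(\ell))_i=e^{-\ell A}\mu$, where $(Af)_i=\mu_i(f_i-\sum_k p_kf_k)$. For the inner product $\langle f,\tilde f\rangle=\sum_i p_if_i\tilde f_i/\mu_i$, the form $\langle Af,\tilde f\rangle$ is the covariance of $f$ and $\tilde f$ under $p$. So $A$ is self-adjoint and positive semidefinite, and its kernel consists of the constant vectors. It follows that $h(\ell)=\langle\mu,e^{-\ell A}\mu\rangle$ is nonincreasing, and that every $h_i$ converges exponentially fast to
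$$
h_\infty=\frac{\langle\mu,\mathbf 1\rangle}{\langle\mathbf 1,\mathbf 1\rangle}=\frac{\gamma_j}{\bar D}.
$$

Let $\iota=N_j-\sum_i y_i\ge0$ be the idle capacity, and set
$$
\Phi(\ell)=\sum_i h_i(\ell)\,y_i(t-\ell)+h(\ell)\,\iota(t-\ell).
$$
Then $\Phi(0)=d_j(t)$ and $\Phi(\infty)=N_jh_\infty$. Since $\dot y_i+\mu_iy_i=p_iv-r_i$ and $\sum_i p_i(h-h_i)=0$,
$$
\Phi'=h'\iota+\sum_i(h-h_i)(\dot y_i+\mu_iy_i)=h'\iota+\sum_i(h_i-h)r_i\le\sum_i g_ir_i ,
$$
where the fluid variables are evaluated at $t-\ell$. Integrating over $\ell\ge0$ gives the inequality.

It remains to bound $\int g_i$. We have $(h_i-h)'=-\mu_i(h_i-h)-h'$ with $-h'\ge0$. Variation of constants gives
$$
\int_0^\infty g_i\le\frac{(\mu_i-h(0))^++h(0)-h_\infty}{\mu_i}\le\max\{1,GD_i\},
$$
because $h(0)-h_\infty=\gamma_jG$.

If $D_i=D_{\max}$, the differences $\delta_k=h_k-h_i$ start at $\mu_k-\mu_i\ge0$ and solve
$$
\delta_k'=(\mu_k-\mu_i)\sum_l p_l\delta_l-\mu_k\delta_k .
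$$
This linear system has nonnegative off-diagonal coefficients, so all $\delta_k$ stay nonnegative. Thus $h\ge h_i$ and $g_i=0$. ∎

**Lemma EC.4.** *If the plan is buffer-free and satisfies (C), every fluid limit has $\int_{\mathbb R}q(t)\,dt\le K$.*

*Proof.* Let $i_0$ be a class with $\kappa_{i_0}=1$. By Lemma EC.2, $\zeta=1-\theta_{\min}q_{i_0}/\alpha_{i_0}$, so $\zeta$ is Lipschitz. Substituting Lemma EC.2 into (EC.1) gives
$$
a_i=\alpha_i\zeta^{\kappa_i-1}\nu,\qquad\text{where }\ \nu=\zeta+\dot\zeta/\theta_{\min}=a_{i_0}/\alpha_{i_0}\ge0
$$
and $0^0=1$. So $r_i:=\alpha_i\nu-a_i$ is nonnegative and bounded. Also
$$
r_i=\alpha_i(\zeta-\zeta^{\kappa_i})+\frac{d}{dt}\Big(\frac{\alpha_i\zeta}{\theta_{\min}}+q_i\Big).
$$
Bernoulli's inequality $1-\zeta^{\kappa}\le\kappa(1-\zeta)$ is equivalent to $\zeta-\zeta^\kappa\le(1-1/\kappa)(1-\zeta^\kappa)$. Hence, on every bounded interval $J$,
$$
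\int_J r_i\le K+\Big(1-\frac1{\kappa_i}\Big)\int_J\theta_iq_i . \tag{EC.3}
$$

Because the plan is buffer-free,
$$
\alpha\bar D=\sum_i(\gamma_my_{m,i}^\star+\gamma_sy_{s,i}^\star)\le\gamma_mN_m+\gamma_sN_s .
$$
On $\{q>0\}$ both pools are full, and (EC.1) and (EC.2) give $\dot q+\sum_i\theta_iq_i=\alpha-d_m-d_s$. Apply Lemma EC.3 to $a_{j,i}=p_i(\alpha\sigma_j\nu)-\sigma_jr_i$. This yields
$$
\dot q(t)+\sum_i\theta_iq_i(t)\le\sum_{j,i}\int_0^\infty g_{j,i}(\ell)\,(\sigma_jr_i)(t-\ell)\,d\ell .
$$
The inequality also holds on $\{q=0\}$, where its left side vanishes.

Integrate over $J$. Shifting $J$ by $\ell$ changes the integral of $\sigma_jr_i$ by at most $K\ell$, and $\int_0^\infty\ell\,g_{j,i}(\ell)\,d\ell<\infty$. Using $\sigma_m+\sigma_s=1$ and then (EC.3), we get
$$
\sum_i\int_J\theta_iq_i\ \le\ K+\sum_i\beta_i\int_J r_i\ \le\ K+\sum_i\beta_i\Big(1-\frac1{\kappa_i}\Big)\int_J\theta_iq_i .
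$$
By (C), every coefficient $\beta_i(1-1/\kappa_i)$ is less than one. So $\int_J q\le K$, uniformly in $J$. ∎

### Revenue convergence

*Proof of Theorem 1.* A buffer-free plan has $R^\star=\sum_i w_i\alpha_i$. Add the balance equations in (EC.1), weight them by $w_i$, and integrate. Since $q$ and $y$ are bounded and $\int_{\mathbb R}q\le K$, every fluid limit satisfies
$$
\Big|\int_0^L\sum_{j,i}w_i\mu_{j,i}y_{j,i}(t)\,dt-LR^\star\Big|\le K\qquad\text{for all }L>0 .
$$

Fix $L$, and let $\rho^n(t)$ be the expected revenue per GPU earned during $[t,t+L]$. It is the expected integral of a bounded intensity. Every sequence $(n,t_n)\to(\infty,\infty)$ has a subsequence with a fluid limit, so bounded convergence gives
$$
\limsup_{n,t\to\infty}|\rho^n(t)-LR^\star|\le K .
$$
Cutting $[0,T]$ into windows of length $L$ yields $\limsup_{n,T\to\infty}|R^n(T)-R^\star|\le K/L$. Now let $L\to\infty$. ∎

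## EC.3. Proof of Corollary 1

(a) The first factor in (C) is zero.

(b) Only classes with $D_i=D_{\min}$ appear in (C), and $GD_{\min}<\sum_k p_kD_{\min}/D_k\le1$.

(c) Put $b=D_{\max}$. By convexity, $1/D\le5/b-4D/b^2$ on $[b/4,b]$. Hence $G\le5/b-(4\bar D/b^2+1/\bar D)\le1/b$.

(d) Multiply $(x_i^\star,y_{m,i}^\star,y_{s,i}^\star)$ by $1+\varepsilon_i$ for each admitted class, and adjust $q_{p,i}$ to keep flow balance. With three or more admitted classes, some $\varepsilon\ne0$ leaves the slack in both decode capacity constraints unchanged. The prefill capacity constraint follows from the solo constraint. Since all $q_{p,i}^\star>0$, small multiples of both $\varepsilon$ and $-\varepsilon$ give feasible points, so the plan is not a vertex. Thus at most two classes are admitted, and (b) applies. ∎

## EC.4. Proof of Proposition 2

Take $B=2$, $\tau=1$, $\gamma=1/2$, $C=4$ and $c_p=c_d=1$. Let $(P_1,P_2)=(2,1)$ and $D_i=\lambda_i=\theta_i=1$. Then $w=(3,2)$ and $\mu_p=(2,4)$.

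The total decode rate is at most $|x|+\frac12\cdot2(1-|x|)=1$, so $R^\star\le3$. This value is attained by
$$
x^\star_1=\tfrac12,\quad x_2^\star=\tfrac14,\quad y_{m,1}^\star=\tfrac34,\quad y_{s,1}^\star=\tfrac12,\quad q_{d,2}^\star=1,
$$
with all other variables zero.

For this plan $\alpha_1=\alpha_2=1$. In every fluid limit, Lemma EC.2 gives $q_1=q_2$, hence $a_1=a_2$, and hence $a_{j,1}=a_{j,2}$. So $y_{j,1}-y_{j,2}$ is a bounded solution of $\dot y=-\gamma_jy$ on $\mathbb R$, and it vanishes. The two classes thus complete at equal rates that sum to at most one. The revenue rate is at most $5/2$, and the window argument in the proof of Theorem 1 transfers this bound to $R^n(T)$. ∎

## EC.5. Proof of Theorem 2

The construction of fluid limits, Lemma EC.1, the equations (EC.1) and the bound $q_i\le\alpha_i/\theta_i$ do not depend on the router, once $q_i$ counts both buffers. By the last step of the proof of Theorem 1, it suffices to show that the content of each buffer has integral at most $K$.

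Fix a pool and drop its index. Let $q_i$ and $q$ now refer to its own buffer. Class $i$ arrives to this pool at rate $\mu_iy_i^\star$. So $z_i=q_i+y_i-y_i^\star$ satisfies
$$
\dot z_i=\mu_i(y_i^\star-y_i)-\theta_iq_i .
$$
Put $V=\sum_i z_i^+/\mu_i$ and $S=\{i:z_i>0\}$. Then
$$
\dot V=\sum_{i\in S}(y_i^\star-y_i)-\sum_{i\in S}\frac{\theta_i}{\mu_i}q_i .
$$
If $q=0$, this equals $-\sum_i z_i^+\le0$. If $q>0$, the pool is full, so $\sum_i y_i\ge\sum_i y_i^\star$ and
$$
\sum_{i\in S}(y_i^\star-y_i)\le\sum_{i\notin S}(y_i-y_i^\star)\le-\sum_{i\notin S}q_i .
$$
In both cases $\dot V\le-cq$. Since $0\le V\le K$, we obtain $\int_{\mathbb R}q\le K$. ∎
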